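# THE OPTIMAL LOAD ALLOWANCE OF GROUP-LIMITED ROUTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In group-limited routing, a token selects $K$ experts from at most $M$ of $N$ groups, each holding $L$ experts. To score as much as the linear programme for balanced routing, a router may have to miss the load targets by an additive allowance. The best known two-sided guarantee in terms of $K$ is $2K-2$, and the known lower bound is $K-M$ at some shapes. We determine the least allowance $A$ at every shape, up to an absolute constant. It is zero if $K\le M$ or $N=M$, and otherwise it has the order of

$$\min\Big\{K-M,\ \sqrt{(K-M)L},\ L^{3/2},\ L\sqrt{N-M},\ L\sqrt{ML-K+1}\Big\}.$$

In particular, for groups of fixed size it stays bounded as $K$ grows. We then show that the factor 2 of iterative relaxation is not optimal: a new deterministic rounding algorithm gives $A\le1.9999K$ at every shape. The factor cannot fall below $5/4$, although factor 1 suffices when only overload is limited. At the shape of DeepSeek-V3, we narrow the range of $A$ from $[4,14]$ to $[5,12]$.

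## 1 INTRODUCTION

A mixture-of-experts layer sends each token to $K$ experts. When groups of experts sit on different devices, communication is kept low by letting a token visit only $M$ of the $N$ groups (DeepSeek-AI, 2024). The router then has two aims. It should give tokens the experts that they score highest, and it should give the groups nearly equal work.

Anonymous (2026) studies this problem through a linear programme (LP), whose value $U$ bounds the score of every routing that meets the load targets. The main guarantee of that paper, its Theorem 4.3, is that its router HYPERSPACE scores at least $U$ and misses each target by at most $2K-2$. Its Proposition 4.4 shows that an allowance of $K-M$ can be necessary when $N,L\ge K$ and $2\le M<K$.

These bounds leave two questions open. The first is how the allowance depends on the shape, since the upper bound ignores $N$, $L$ and $M$. The second concerns the shapes at which the allowance is of order $K$. There the two bounds differ by the factor 2 that iterative relaxation loses when it enforces lower and upper bounds together.

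Our contributions are the following (Table 1). (i) We answer the first question at every shape, up to an absolute constant (Theorem 4.1). (ii) We give a rounding algorithm with a factor below 2, which applies to arbitrary nonnegative vectors (Theorem 4.2), and we prove that the factor is at least $5/4$ (Proposition 4.4). (iii) We improve the bound for layers with few groups, including the shape of DeepSeek-V3 (Theorem 4.3).

Table 1: **Bounds on the least allowance $A$.** Earlier bounds come from Anonymous (2026), or from the Komlós theorem as explained in Section 2.2.

| Shape | Earlier | This paper |
|---|---|---|
| Any, with $K,N>M$ | $A\le\min\{2K-2,\,O(\sqrt{KL})\}$ | $A=\Theta(\Lambda)$, see (4) |
| $K=M+1\ge3$ and $N,L\ge K$ | $1\le A\le2K-2$ | $A=\Theta(1)$ |
| $K=ML/2$, $N=2M$, $M\ge L\ge4$ | $A=O(L\sqrt M)$ | $A=\Theta(L^{3/2})$ |
| Fixed $M\ge2$ and $N,L\ge K\to\infty$ | $1-o(1)\le A/K\le2$ | $1.25-o(1)\le A/K\le1.9999$ |
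| $(N,L,M,K)=(8,32,4,8)$ | $4\le A\le14$ | $5\le A\le12$ |

## 2 SETTING AND RELATED WORK

### 2.1 Group-Limited Routing

We use the model of Anonymous (2026). A *shape* is a tuple $(N,L,M,K)$ of positive integers with $M\le N$ and $K\le ML$. The *deployed shape* is $(8,32,4,8)$. Each of $B$ tokens has a real score for each expert. A *routing* gives every token $K$ distinct experts from at most $M$ groups. Its score is the sum of the selected scores, and the *load* of a group is the number of selected token-expert pairs in it.

**Patterns.** Counting a token's experts by group gives a *pattern*, an element of

$$\mathcal O=\{o\in\{0,\dots,L\}^N:\ \mathbf 1^\top o=K,\ |\operatorname{supp}o|\le M\}.$$

Let $S_{tg}(j)$ be the sum of the $j$ largest scores of token $t$ in group $g$. The best score of $t$ with pattern $o$ is $v_t(o)=\sum_gS_{tg}(o_g)$. A *best pattern* of $t$ maximises $v_t$ over $\mathcal O$.

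**The LP and the allowance.** Every group has a target interval $[\ell_g,h_g]$, which has integer ends and contains $\tau=BK/N$. Let

$$U=\max\Big\{\sum_{t,o}w_{to}v_t(o):\ w\ge0,\ \ \sum_ow_{to}=1\ \forall t,\ \ \ell_g\le\sum_{t,o}w_{to}o_g\le h_g\ \forall g\Big\}.\tag{1}$$

The *allowance* $A=A(N,L,M,K)$ is the least nonnegative integer with the following property. For all batches and targets, some routing scores at least $U$ and has every load in $[\ell_g-A,\,h_g+A]$.

**Supports and widths.** Given probability weights $w_t$ for every token, let $\Omega_t$ be the support of $w_t$, and put $s_t=|\Omega_t|-1$ and $s=\sum_ts_t$. A token is *split* if $s_t\ge1$ and *binary* if $s_t=1$. A *selection* picks one element of every $\Omega_t$. We write

$$m_{gt}=\sum_ow_{to}o_g,\qquad \omega_{gt}=\max_{o\in\Omega_t}o_g-\min_{o\in\Omega_t}o_g,\qquad \omega_g=\sum_t\omega_{gt},$$

and call $\omega_{gt}$ and $\omega_g$ *widths*. A *direction* is a vector $\dot w$ that vanishes outside the supports and has $\sum_o\dot w_{to}=0$ for every $t$. Directions form a space of dimension $s$. We put $\dot m_{gt}=\sum_o\dot w_{to}o_g$.

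### 2.2 Related Work

Three lines of work bear on $A$.

(i) **Iterative relaxation** goes back to Beck & Fiala (1981). Its versions for matroid bases with costs (Király et al., 2012; Bérczi et al., 2019) give $2K-1$ here, and $K-1$ if the lower targets are discarded. Anonymous (2026) lowers the first bound to $2K-2$. The weighted theorem of Bérczi et al. (2026) gives $2M\min\{K,L\}$, which is at least $2K$. For two-colourings of set systems of large degree $t$, Bukh (2016) reaches $2t-\log^*t$ by studying the states in which the Beck–Fiala count is nearly tight.

(ii) **Vector balancing in the Euclidean norm** was settled by Guo et al. (2026), who proved the Komlós conjecture. Karingula & Lovett (2026) give an elementary proof, and Ercan (2026) gives a smaller constant and versions that preserve marginals. Together with dyadic rounding (Lovász et al., 1986), these results give $A=O(\sqrt{K\min\{K,L\}})$ when applied to whole patterns. This bound grows with $K$ even for fixed $L$, and for $L\ge K$ it is weaker than $2K-2$.

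(iii) **Lower bounds** for routing were given by Anonymous (2026), using anchor groups and filler tokens. We reuse both devices and combine them with the classical Hadamard example of discrepancy theory (see Spencer, 1985).

## 3 GUARDED ROUNDING

**Inputs and outputs.** The algorithm takes, for every token, probability weights on finitely many nonnegative vectors of $\ell_1$-norm at most 1, and a real value for each vector. In routing, these vectors are patterns divided by $K$. Let $\bar Q_g$ be the initial value of $\sum_tm_{gt}$. The *error* of a selection $(o_t)$ at group $g$ is $\sum_to_{tg}-\bar Q_g$. Put

$$\varepsilon=10^{-4},\qquad D=2-\varepsilon,\qquad \xi=10^{-3}.$$

The output is a selection with no loss in value and all errors in $[-D,D]$.

**Groups.** A group is *safe* if every selection from the current supports has its error there in $[-D,D]$. An unsafe group is *heavy* if $\omega_g>2.1$, and *light* otherwise. Since $2D>2.1$, a light group can be violated on one side only. Its *sign* $\sigma_g$ is $+1$ for the upper side and $-1$ for the lower side. Supports only shrink, so a safe group stays safe, and a light group stays light with the same sign until it becomes safe. For a light group put

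$$e_g=\sigma_g\Big(\sum_tm_{gt}-\bar Q_g\Big),\qquad b_{gt}=\sigma_gm_{gt}-\min_{o\in\Omega_t}\sigma_go_g,\qquad b_g=\sum_tb_{gt}.$$

Its *signed errors*, the errors multiplied by $\sigma_g$, have minimum $e_g-b_g$ and maximum $e_g-b_g+\omega_g$. Hence

$$f_g:=e_g-b_g+\omega_g-D>0.\tag{2}$$

A light group is *plain* until the algorithm appoints it a *guard* and gives it a set of tokens, its *wards*. Safe groups count as neither plain groups nor guards.

**Tokens.** All tokens start unmarked. The algorithm may *mark* a binary token that has a vector of weight $x_t<\xi$. The token is then *pending* until $x_t$ first reaches $0$ or $\xi$. In the second case it is *released*. No token is marked twice.

**Procedure.** Every unsafe group imposes one equation on the direction:

$$\begin{aligned}
&\text{heavy:}&&\textstyle\sum_t\dot m_{gt}=0,\\
&\text{plain:}&&\textstyle\sum_{t\text{ not pending}}\dot m_{gt}=0,\\
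&\text{guard:}&&\textstyle\sum_t\dot m_{gt}+\sum_{t\text{ a pending ward of }g}\dot m_{gt}=0.
\end{aligned}\tag{3}$$

For a plain group $g$ and an unmarked binary token $t$, put

$$c_{gt}=\max\{0,\ \omega_{gt}-b_{gt}/\xi\},\qquad \theta_g=4/3+b_g/\xi+f_g.$$

For sets $R$ and $J$ of such groups and tokens, put

$$F(R,J)=\sum_{g\in R,\,t\in J}c_{gt}-\sum_{g\in R}\theta_g-|J|/10.$$

> **Algorithm 1** (Guarded rounding). While some token is split, do one of the following and update the types of all groups and tokens.
>
> **Move.** If a nonzero direction satisfies (3), choose its sign so that the value does not decrease. Follow it until a weight reaches $0$ or a pending $x_t$ reaches $\xi$.
>
> **Mark.** Otherwise:
> 1. Let $J$ hold all unmarked binary tokens. Let $R$ hold all plain groups of one sign, chosen to maximise $F(R,J)$.
> 2. While possible, delete a group $g\in R$ with $\sum_{t\in J}c_{gt}<\theta_g$, or a token $t\in J$ with $\sum_{g\in R}c_{gt}<1/10$.
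> 3. Mark the tokens of $J$. Appoint every $g\in R$ a guard, with wards $\{t\in J:c_{gt}>0\}$.

**Design choices.** When a Beck–Fiala walk with a threshold just below 2 is blocked, most of its variables are nearly integral, as in Bukh (2016). We let the plain groups ignore such variables over a short range, which frees directions at the price of a small drift. The guards ensure that released tokens mostly lie in groups that become safe, and this pays for the drift. All guards of a token have the same sign, so its total width in them is at most 1 rather than 2.

**Complexity.** There are at most $3s$ rounds, for the initial value of $s$. Each solves one linear system and runs at most one deletion loop.

## 4 THEORY

All proofs are in Appendix A. For shapes with $K>M$ and $N>M$, put $r=K-M$, $d=\min\{L,r+1\}$ and

$$\kappa=\min\{L,\ N-M,\ ML-K+1,\ r/L\},\qquad \Lambda=\min\{r,\ L\sqrt\kappa\}.\tag{4}$$

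Thus $\Lambda$ is the minimum displayed in the abstract.

**Theorem 4.1** (The allowance at every shape). *If $K\le M$ or $N=M$, then $A=0$. At every other shape,*

$$\Lambda/23\ \le\ A\ \le\ 32\Lambda.$$

The earlier upper bounds treat a pattern as an indivisible vector. Our main step shows that the difference of two patterns splits into pieces of Euclidean length $O(\Lambda)$. These pieces can be exchanged independently without breaking the group limit or lowering the combined score (Lemma A.2). We then apply the Komlós theorem to the pieces, so the upper bound is an existence statement. For the lower bound, we build tokens with exactly two best patterns, whose differences are nearly orthogonal.

If $L\ge K$ and $M\le K/2$, then $\Lambda$ is of order $K$, and only the constant is in question.

**Theorem 4.2** (Rounding below the factor 2). *(a) Let $\Omega_1,\dots,\Omega_B$ be finite sets of nonnegative vectors in $\mathbb R^N$ of $\ell_1$-norm at most 1, with probability weights $w_t$ and arbitrary values $v_t:\Omega_t\to\mathbb R$. Algorithm 1 returns $o_t\in\Omega_t$ with*

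$$\sum_tv_t(o_t)\ge\sum_{t,o}w_{to}v_t(o),\qquad \Big\|\sum_to_t-\sum_{t,o}w_{to}\,o\Big\|_\infty\le1.9999.$$

*(b) At every shape, $A\le\lfloor1.9999K\rfloor$. For every optimum of (1), a selection from its supports meets this bound with value at least $U$.*

The proof is elementary and does not use the Komlós theorem. The gain is small, and (b) beats $2K-2$ only for $K>20{,}000$. It shows that the factor 2 is not the correct asymptotic constant. HYPERSPACE takes the selection of least deviation among those of value at least $U$, and its placement step does not increase the deviation. It therefore meets (b) without modification.

When there are few groups, a different argument gains more.

**Theorem 4.3** (Few groups). *If $K>M$ and $N>M$, then*

$$A\le\max\Big\{2d,\ \Big\lceil\frac{2K(N-2)}{N-1}\Big\rceil\Big\}-1.$$

*At the deployed shape, $A\le12$.*

One might hope that the one-sided bound $K-1$ holds on both sides at once. It does not.

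**Proposition 4.4** (Two-sided balance costs more). *If $2\le M\le N-2$ and $2\le r<L$, then $A\ge\lfloor(5r+2)/4\rfloor$.*

This gives $A\ge5$ at the deployed shape, and $A\ge8>K-1$ at the shape $(8,32,2,8)$.

## 5 CONCLUSION

The allowance needed to reach the LP score has order $\Lambda$ at every shape where the group limit matters. The constants remain open. As $K$ grows, the largest ratio $A/K$ lies between $5/4-o(1)$ and $1.9999$, and at the deployed shape $A$ lies between 5 and 12.

## A THEORY: LEMMAS AND PROOFS

### A.1 Exchanges and Test Batches

Throughout this subsection, $K>M$ and $N>M$, so $L\ge2$. We write $\chi_g$ for the $g$th unit vector. A vector lies *between* $o$ and $o'$ if it does so in every coordinate.

**Lemma A.1** (Exchange). *Let $o,o',p,p'\in\mathcal O$, with $p+p'=o+o'$ and $p$ between $o$ and $o'$. Then $v_t(p)+v_t(p')\ge v_t(o)+v_t(o')$ for every token $t$.*

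*Proof.* The increments of $S_{tg}$ are scores in decreasing order, so $S_{tg}$ is concave. The inequality therefore holds group by group. □

**Lemma A.2** (Short pieces). *For $o,o'\in\mathcal O$ there are vectors $\delta_i$ with $\sum_i\delta_i=o'-o$ and $\|\delta_i\|_2^2\le18\Lambda^2$ such that, for every index set $I$, the vector $o+\sum_{i\in I}\delta_i$ is a pattern between $o$ and $o'$.*

*Proof.* View $(o-o')^+$ as a collection of *old units* and $(o'-o)^+$ as a collection of *new units*. Both have the same size $u$, and no group holds both kinds. Call a group *shared* if both patterns use it, and *private* if only one does. Let there be $M_0$ shared groups, $n_1$ private groups of $o$ and $n_2$ private groups of $o'$.

We partition the units into *items*. An item is either a single unit or a *pair* of nonempty blocks: a block of old units from one group and a block of new units from another. Its vector counts new units positively and old units negatively. Its *weight* is the coordinate sum of this vector, an integer in $[-L,L]$.

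The weights sum to zero. Partition the items into minimal nonempty families of total weight zero, and let $\delta_i$ be the vector sum of the $i$th family. Every $o+\sum_{i\in I}\delta_i$ is then an integer vector between $o$ and $o'$ with sum $K$. Also $\|\delta_i\|_\infty\le L$.

An item of weight zero forms a family by itself. Every other family has at most $2L$ items (Lambert, 1987). Indeed, order it by taking a positive weight when the partial sum is at most zero, and a negative weight otherwise. The partial sums stay in $\{1-L,\dots,L\}$, and by minimality the nonempty initial segments have distinct sums.

We give two choices of items and check the group limit and the lengths for each.

*First choice.* Put $j=\max\{0,M_0+n_1+n_2-M\}$, so that $j\le\min\{n_1,n_2,N-M\}$. Pair $j$ private groups of $o$ with $j$ private groups of $o'$, taking all units of each as one block. All other units are single items. For every $I$, each pair leaves one of its two groups empty. Hence at most $M_0+n_1+n_2-j\le M$ groups are used.

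A pair of nonzero weight involves a pattern entry strictly between $0$ and $L$. A pattern has at most $ML-K$ such entries. With $k_0=\min\{L,N-M,ML-K+1\}$, a family therefore has at most

$$\min\big\{2L,\ N-M,\ \max\{1,2(ML-K)\}\big\}\le2k_0$$

pairs, and at most $2L$ single units. So $\|\delta_i\|_1\le4Lk_0+2L\le6Lk_0$, and $\|\delta_i\|_2^2\le6L^2k_0$.

*Second choice.* Put $j=\min\{u,M-M_0\}$. Then $j\ge n_1,n_2$, and $u-j\le r$ because $u\le K-M_0$. Choose $j$ old units as *leaders*, including one in every private group of $o$. Each leader starts a block. Every other old unit of a private group joins a block of that group, and the remaining old units are single items. Do the same with the new units, and pair old blocks with new blocks arbitrarily. For every $I$, exactly one block of each pair is present. Hence at most $M_0+j\le M$ groups are used.

An item made only of leaders has weight zero and gives a piece of squared length 2. The other items together contain at most $2r$ non-leaders, and hence at most $4r$ leaders. A piece made of them has $\ell_1$-norm at most $6r$. Its coordinates sum to zero, so its $\ell_\infty$-norm is at most $\min\{L,3r\}$. Thus every piece has $\|\delta_i\|_2^2\le\min\{6rL,18r^2\}$.

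Since $\Lambda^2=\min\{r^2,rL,L^2k_0\}$, one of the two choices proves the lemma. □

**Lemma A.3** (Prescribed best patterns). *Let $1\le k\le M$. Choose $M-k$ anchor groups, a disjoint set of candidate groups, and a size $z_g\in\{1,\dots,L\}$ for each of these groups. Call a pattern admissible if it uses all anchors and exactly $k$ candidates, each at its size. If an admissible pattern exists, then there are scores whose best patterns are exactly the admissible ones.*

*Proof.* Give $z_g$ experts the score $1+2/z_g$ in an anchor, and the score $1+1/z_g$ in a candidate. All other scores are zero. For $j\ge1$, the quantity $S_{tg}(j)-j$ is at most 2 in an anchor and at most 1 in a candidate, with equality only at $j=z_g$. In other groups it is negative. A pattern uses at most $M$ groups, so $v_t(o)\le K+2(M-k)+k$, with equality exactly for admissible $o$. □

**Lemma A.4** (Completing a batch). *Let $M\ge2$ and $K<ML$. Take $n$ tokens, each with a distribution on its best patterns, and let $\bar Q$ be their total mean load.*

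*(a) If every choice of best patterns has a total load $T$ with $\|T-\bar Q\|_\infty\ge\alpha$, then $A\ge\lfloor\alpha\rfloor$.*

*(b) If token 1 uses a group $g_0$ with positive probability, it suffices to assume this for the choices in which token 1 uses $g_0$.*

*Proof.* Round the coordinates of $\bar Q$ up or down to an integer vector $q$ with the same sum $nK$. We first find patterns with total $\tau\mathbf 1-q$ for some integer $\tau$.

The $N$ cyclic shifts of any pattern sum to $K\mathbf 1$. For $g\ne g'$, there is a pattern $p$ that uses exactly $M$ groups, among them $g$ and $g'$, and has $p_g<L$. Then $p+\chi_g-\chi_{g'}$ is also a pattern. Substituting it for $p$ in the list of shifts of $p$ gives the total $K\mathbf 1+\chi_g-\chi_{g'}$.

Now fix any pattern $p^0$, and take $n$ copies of its other $N-1$ shifts, with total $nK\mathbf 1-np^0$. The integer vector $np^0-q$ has sum zero, so it is a sum of vectors $\chi_g-\chi_{g'}$. Adding one of the lists above for each term gives the required total.

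For each of these patterns, add a token that scores 1 on $K$ experts with that pattern and 0 elsewhere. That pattern is its only best pattern. The enlarged batch has fair share $\tau$ and mean loads $\tau+\bar Q_g-q_g$. Let $\ell_g$ and $h_g$ be the floor and ceiling of these means. The intervals contain $\tau$, and our weights are feasible for (1).

Let $U_0=\sum_t\max_ov_t(o)$. Then $U=U_0$, and a routing that reaches $U$ uses only best patterns. One of its loads differs from the mean by at least $\alpha$. Being an integer, that load lies at least $\lfloor\alpha\rfloor$ outside its interval. This proves (a).

For (b), choose $\zeta>0$ smaller than every positive difference $v_t(o)-v_t(o')$. Add $\zeta$ to the highest score of token 1 in $g_0$. Now $U>U_0$. A routing can score more than $U_0$ only if it uses the former best patterns and token 1 uses $g_0$. The same argument applies. □

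### A.2 Proof of Theorem 4.1

*Zero allowance.* If $K\le M$ or $N=M$, any $K$ experts respect the group limit. Consider variables $x_{te}\in[0,1]$ for token-expert pairs, with sum $K$ for each token and sum in $[\ell_g,h_g]$ for each group. An optimum of (1) gives a feasible point of score $U$. The constraint matrix is a bipartite incidence matrix and all bounds are integers, so there is an integral optimum. Hence $A=0$.

*Upper bound.* We use the following result.

> **Komlós theorem** (Guo et al., 2026, Theorem 1.1). For any finitely many vectors $\delta_i\in\mathbb R^N$ with $\|\delta_i\|_2\le1$, there are signs $\eta_i\in\{-1,1\}$ with $\|\sum_i\eta_i\delta_i\|_\infty<3\sqrt{2\pi}$.

Put $C=3\sqrt{2\pi}\cdot\sqrt{18}\,\Lambda=18\sqrt\pi\,\Lambda<32\Lambda$. We follow the halving scheme of Lovász et al. (1986). Suppose that each token has the uniform distribution on a list of $2^j$ patterns, with repetitions allowed and $j\ge1$.

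Divide each list into pairs $(o,o')$ and apply Lemma A.2 to every pair. Apply the Komlós theorem once, to the pieces of all pairs of all tokens. Replace each pair by the single pattern

$$o+\sum_{i:\eta_i=1}\delta_i=\frac{o+o'}2+\frac12\sum_i\eta_i\delta_i,$$

where $i$ runs over the pieces of that pair. The lists now have length $2^{j-1}$, and the total mean load has changed by at most $2^{-j}C$ in each group. The same holds for the signs $-\eta$. By Lemma A.1, the total mean values for $\eta$ and $-\eta$ average to at least the old one. Keep the better choice.

Repeating this until every list has length one loses no value and changes each load by at most $C$.

Now approximate an optimum of (1) by dyadic probability weights and round each approximation. There are finitely many choices of patterns, so one choice occurs along a subsequence converging to the optimum. It has value at least $U$, and its loads are within $C$ of the LP loads.

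*Lower bound, Step 1: $A\ge(d-1)/2$.* If $M=1$ or $K=ML$, every pattern has entries in $\{0,d\}$, and both values occur. Take one token and the targets $[\lfloor\tau\rfloor,\lceil\tau\rceil]$. Then $2A\ge(d-\lceil\tau\rceil)+\lfloor\tau\rfloor\ge d-1$.

Otherwise, use Lemma A.3 with $k=1$ and two candidates $g_0,g_1$ of size $d$. The anchor sizes can be chosen to sum to $K-d$, because $M-1\le K-d\le(M-1)L$. Give weight $1/d$ to the best pattern that uses $g_0$. Choosing this pattern exceeds the mean load of $g_0$ by $d-1$, so Lemma A.4(b) gives $A\ge d-1$.

If $\kappa<9$, then $\Lambda\le\min\{r,3L\}\le6(d-1)$, and so $A\ge\Lambda/12$.

*Step 2: $\kappa\ge9$.* Let $k$ be the largest power of two with $k\le\kappa/3$, and put $a=L-1$. Then

$$k\ge2,\quad k>\kappa/6,\quad a\ge2k,\quad k\le N-M,\quad k\le ML-K,\quad k\le r/L<M.$$

Take $2k$ candidates and $M-k$ anchors. These inequalities give $M-k\le K-ka\le(M-k)L$, so the anchor sizes can be chosen to sum to $K-ka$.

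Let $u_1,\dots,u_{2k-1}$ be the nonconstant columns of the Sylvester–Hadamard matrix of order $2k$, with coordinates indexed by the candidates. They are orthogonal, and each has $k$ entries $+1$ and $k$ entries $-1$. For token $i$, give size $a$ to the candidates where $u_i=+1$. Among the others, give size $a+1$ to $k-1$ candidates and size $a-k+1$ to the last.

The deviations of these sizes from $a$ can sum to zero only if none or all of the nonzero deviations are taken. Lemma A.3 therefore gives a token with exactly two best patterns. Their difference is $au_i+\rho_i$, where $\|\rho_i\|_2^2=k(k-1)\le k^2$.

Give both patterns weight $1/2$. For every choice of best patterns,

$$\|T-\bar Q\|_2\ \ge\ \tfrac12\Big(a\sqrt{2k(2k-1)}-(2k-1)k\Big)\ \ge\ \tfrac12(2k-1)(a-k)\ \ge\ \tfrac38ka.$$

The vector $T-\bar Q$ is supported on $2k$ groups, so $\|T-\bar Q\|_\infty\ge a\sqrt k/4\ge1$. By Lemma A.4(a) and $a\ge8L/9$,

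$$A\ \ge\ \frac{a\sqrt k}8\ \ge\ \frac{L\sqrt\kappa}{9\sqrt6}\ \ge\ \frac\Lambda{23}.\qquad\square$$

### A.3 Proof of Theorem 4.2

Steps 1 and 2 prove invariants of Algorithm 1. Steps 3 to 5 show that it marks a token whenever it cannot move.

*Step 1: drift.* Let $\mu_g$ be the total width in $g$ of the marked tokens that are still split. We claim that every light group satisfies

$$e_g\le(\mu_g+0.1001)/999.\tag{5}$$

When $g$ becomes light, it has $e_g=0$, since it was heavy during all earlier moves. By (3), its mean load then changes at the rate $\sum_{t\text{ pending}}\dot m_{gt}$ while it is plain, and at the rate $-\sum_{t\text{ pending ward}}\dot m_{gt}$ while it is a guard.

The wards of $g$ are marked at its appointment. So each token contributes through only one of these two sums, and during one interval of time. In that interval $x_t\in[0,\xi]$. If its two vectors are $p$ and $q$, it contributes at most $\xi|p_g-q_g|$ to $e_g$.

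If the token is still split, $|p_g-q_g|$ is counted in $\mu_g$. Otherwise $g$ has lost at least this much width from the token since becoming light. The total loss is at most $2.1-\omega_g$. Hence

$$e_g\le\xi(\mu_g+2.1-\omega_g).$$

By (2), $2.1-\omega_g<0.1001+e_g$, and (5) follows.

*Step 2: the pending wards of a guard have total width at least $4/3$ in it.* Let a superscript $0$ denote the time at which $g$ was appointed. For a ward $t$, the condition $c^0_{gt}>0$ says that its vector with the larger $\sigma_go_g$ is the one of weight $x^0_t<\xi$. Thus $c^0_{gt}=\omega^0_{gt}(1-x_t^0/\xi)$.

Let $W_0$ and $W_1$ be the sums of $\omega_{gt}^0$ over the wards that have stopped being pending at $x_t=0$ and at $x_t=\xi$, respectively. The guard equation gives

$$e_g-e_g^0\le\sum_{t\text{ ward}}\omega^0_{gt}x_t^0-\xi W_1.$$

The minimum signed error never decreases, so $e_g\ge e_g^0-b_g^0$. Therefore

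$$W_1\le\Big(b_g^0+\sum_{t\text{ ward}}\omega^0_{gt}x_t^0\Big)\Big/\xi.$$

The maximum signed error has fallen by at least $W_0$ and still exceeds $D$, so $W_0<f_g^0$. The width of the pending wards is thus

$$\sum_{t\text{ ward}}\omega_{gt}^0-W_1-W_0\ \ge\ \sum_{t\text{ ward}}c^0_{gt}-b_g^0/\xi-f_g^0\ \ge\ 4/3.$$

The last inequality holds because $g$ survived the deletion loop.

*Step 3: counting in a blocked state.* Suppose that $s\ge1$ and that only the zero direction satisfies (3). Let $H$, $n$ and $G$ count the heavy groups, the light groups and the guards. Let $P$ count the pending tokens, and $V$ the released tokens that are still split.

There are $H+n$ equations. Directions supported on pending tokens satisfy all plain equations automatically. Hence

$$s\le H+n,\qquad P\le H+G.\tag{6}$$

The guards of a token with vectors $p,q$ share one sign $\sigma$. Its total width in them is therefore at most $\|(\sigma(p-q))^+\|_1\le1$. Step 2 now gives $\frac43G\le P$, and (6) gives

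$$G\le3H,\qquad P\le4H.$$

A split token has $\sum_g\omega_{gt}\le\sum_{o\in\Omega_t}\|o\|_1\le s_t+1$. Define

$$Z=2s-\sum_{g\text{ unsafe}}\omega_g\ \ge\ \sum_{g\text{ safe}}\omega_g+\sum_{t\text{ split}}(s_t-1).\tag{7}$$

A released split token has total width at least $1/10$ in the groups that took it as a ward. Each of these groups is now safe or a guard. By Step 2, the tokens that are not pending have total width at most $2.1-4/3=23/30$ in a guard. Hence $V/10\le Z+\frac{23}{30}G$, so $V\le10Z+23H$. It follows that

$$\sum_g\mu_g\le2(P+V)\le54H+20Z.\tag{8}$$

*Step 4: a blocked state is nearly tight.* Let $\beta$ be the sum of $b_g$ over the light groups. Let $E$ be the sum of the right side of (5) over the same groups. By (8),

$$E\le0.021Z+0.055H+0.000101\,n.$$

By (6), (7) and (2),

$$2(H+n)\ \ge\ 2s\ \ge\ Z+2.1H+(2-\varepsilon)n-E+\beta.$$

Combining the two inequalities gives

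$$0.979Z+0.045H+\beta\ \le\ 0.000201\,n.\tag{9}$$

In particular $n\ge1$, because $H+n\ge s\ge1$.

*Step 5: marking succeeds.* Let $J$ hold all unmarked binary tokens, and let $R_+$ and $R_-$ hold the plain groups of each sign. Let $\nu_g$ be the width in $g$ of the tokens outside $J$. A token with $s_t\ge2$ has total width at most $s_t+1\le3(s_t-1)$. So (7) and (8) give $\sum_g\nu_g\le54H+23Z$.

For a plain group, $\sum_{t\in J}c_{gt}\ge\omega_g-\nu_g-1000b_g$ and $f_g\le e_g+\omega_g-D$. Hence

$$\sum_{t\in J}c_{gt}-\theta_g\ \ge\ D-4/3-\nu_g-2000b_g-e_g.$$

There are at least $n-3H$ plain groups, $D-4/3>0.66$, and $|J|\le s\le H+n$. Therefore

$$\begin{aligned}
F(R_+,J)+F(R_-,J)&\ge0.66(n-3H)-(54H+23Z)-2000\beta-E-0.2(H+n)\\
&\ge0.45n-57H-24Z-2000\beta\\
&\ge0.45n-0.402n\ >\ 0,
\end{aligned}$$

where the last line uses (9) multiplied by 2000. So the deletion loop starts with $F>0$. Every deletion increases $F$, and $F(R,\emptyset)\le0$. The loop therefore ends with $J\ne\emptyset$. Each remaining token has some $c_{gt}>0$, so it has a vector of weight below $\xi$ and can be marked.

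*Step 6: termination.* Every move lowers $s$ or releases a token, and every marking round marks a new split token. The number of rounds is thus at most three times the initial $s$. The value never decreases.

At the end all widths are zero, so no group is heavy. A light group would have $e_g>D$ by (2), contrary to (5). Every group is therefore safe, which proves (a).

For (b), apply (a) to an optimum of (1) with the patterns divided by $K$. The loads and the interval ends are integers, so the bound can be rounded down. □

### A.4 Proof of Theorem 4.3

*Step 1: close supports.* Take an optimum of (1). Replace each $w_t$ by a distribution on $\mathcal O$ that minimises $\sum_ow_{to}\|o\|_2^2$ among those with the same mean and at least the same value. A minimiser exists by compactness.

Let $o\ne o'$ lie in $\Omega_t$, and suppose that $o$ uses fewer than $M$ groups.

- If $o'$ also uses fewer than $M$ groups, choose $g'$ with $o'_{g'}>o_{g'}$ and put $j=1$.
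- Otherwise, choose $g'$ with $o_{g'}=0<o'_{g'}$ and $o'_{g'}$ as small as possible, and put $j=o'_{g'}$.

We claim that $o_g-o'_g\le j$ for every $g$. If this fails at $g$, then $o-j\chi_g+j\chi_{g'}$ and $o'+j\chi_g-j\chi_{g'}$ are patterns between $o$ and $o'$. They have the same sum as $o,o'$ and are strictly closer together. Moving a little weight from $o,o'$ to them keeps the mean, loses no value by Lemma A.1, and lowers the second moment. This is a contradiction.

A pattern that uses $M$ groups has entries at most $r+1$. With the claim, this gives

$$\omega_{gt}\le d\quad\text{for all }g,t.\tag{10}$$

At the deployed shape, suppose that $o,o'\in\Omega_t$ have disjoint supports. If $o$ used at most three groups, it would have an entry of at least 3, whereas $j\le2$. So $o$, and likewise $o'$, uses four groups, and the two differ in all eight coordinates. Patterns whose supports meet have $\ell_1$-distance at most 14. In both cases, a binary token has total width at most 15 in any seven groups.

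Put $\lambda=15$ at the deployed shape and $\lambda=2K$ otherwise. Then $\lambda\ge3K/2$, and a binary token has total width at most $\lambda$ in any $N-1$ groups. This fact and (10) persist when supports shrink. It suffices to prove $A\le A_0$, where

$$A_0+1=\max\{2d,\ \lceil\lambda(N-2)/(N-1)\rceil\}.$$

At the deployed shape, $A_0+1=\max\{10,13\}$.

*Step 2: the walk.* Let $\bar Q$ be the LP load. Call a group *settled* if every selection has a load $T_g$ with $|T_g-\bar Q_g|<A_0+1$. By integrality, such a load is within $A_0$ of its interval.

While some nonzero direction preserves the mean loads of all unsettled groups, follow it, without lowering the value, until a weight vanishes. Settled groups stay settled, and unsettled groups keep the mean $\bar Q_g$. If the walk ends with $s=0$, we are done.

Otherwise there are at least $s$ unsettled groups. Also $s\le N-1$, because the mean loads have a constant sum. Choose a set $I$ of $s$ unsettled groups, and put

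$$\gamma_{gt}=\max_{o\in\Omega_t}|o_g-m_{gt}|,\qquad x_t=1-\max_ow_{to}.$$

Then $\sum_t\gamma_{gt}\ge A_0+1$ for every $g\in I$.

*Step 3: $\sum_tx_t\le1$.* We first show that

$$\sum_{g\in I}\gamma_{gt}\le\lambda(s_t-x_t).\tag{11}$$

This is trivial for an unsplit token. For a binary token it follows from $\gamma_{gt}=(1-x_t)\omega_{gt}$.

Let $s_t\ge2$. Since $o_g-m_{gt}=(1-w_{to})o_g-\sum_{p\ne o}w_{tp}p_g$, we have

$$\gamma_{gt}\le\sum_{p\in\Omega_t}\max\{w_{tp},1-w_{tp}\}\,p_g.$$

Summing over all groups gives $\sum_g\gamma_{gt}\le K\big(s_t+(1-2x_t)^+\big)$. This is at most $\frac32K(s_t-x_t)$: use $s_t\ge2$ if $x_t\le1/2$, and $x_t\le s_t/(s_t+1)\le s_t/3$ otherwise. So (11) holds.

Summing (11) over the tokens gives $s(A_0+1)\le\lambda(s-\sum_tx_t)$. Hence $\sum_tx_t\le s/(N-1)\le1$.

*Step 4: finishing.* Fix a pattern of largest weight for every token, its *base*. For each token $t$ and each non-base pattern $o\in\Omega_t$, with probability $w_{to}$ give $o$ to $t$ and the bases to all other tokens. With the remaining probability, give every token its base.

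By Step 3 this is a probability distribution, and its marginals are $w$. Some outcome therefore has value at least $U$. By (10), in every outcome the load of an unsettled group differs from $\bar Q_g$ by less than

$$d+d\sum_tx_t\le2d\le A_0+1.$$

The settled groups meet the required bound by definition. □

### A.5 Proof of Proposition 4.4

The hypotheses give $K=M+r<ML$. We build two tokens with Lemma A.3, with all anchors of size 1.

Token 1 has $M-1$ anchors and the candidates 1 and 2, both of size $r+1$. Give weight $1/(r+1)$ to its best pattern that uses group 1. This pattern differs from the token's mean by $+r$ in group 1 and by $-r$ in group 2.

Put $a=\lceil(r+2)/2\rceil$ and $a'=\lfloor(r+2)/2\rfloor$. Token 2 has $M-2$ anchors and the candidates $1,2,3,4$, with sizes $a,\ a',\ a+1,\ a'-1$. These sizes lie in $\{1,\dots,L\}$ because $2\le r<L$. Since $a\ge a'$, the only pairs of candidates with total size $r+2$ are $\{1,2\}$ and $\{3,4\}$. Give each of the two best patterns weight $1/2$.

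Suppose that token 1 uses group 1. If token 2 takes $\{1,2\}$, the load of group 1 exceeds its mean by $r+a/2$. If it takes $\{3,4\}$, the load of group 2 falls below its mean by $r+a'/2$. Lemma A.4(b) gives

$$A\ \ge\ \lfloor r+a'/2\rfloor=\lfloor(5r+2)/4\rfloor.\qquad\square$$
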